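\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the Optimal Size and Formal Hierarchy of\\ Tensor Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second order recurrent neural network (RNN) can simulate any $n$-state finite automaton in real time with $n+1$ neurons, whatever the alphabet. This bound, from 1996, is the standard argument for tensor connections. We show that it is quadratically far from optimal, and we determine the optimal exponent at every order and every alphabet size $m\ge2$. For each $d\ge2$, networks of order $d$ need $n^{1/d+o(1)}$ neurons in the worst case, independently of $m$. First order networks need $\min\{\sqrt{mn},n\}\,n^{o(1)}$. The upper bounds use binary neurons and one update per symbol. The lower bounds allow real weights and unbounded precision. The construction gives each state many disjoint codewords, namely the lines through a point in a Reed--Muller code, in a form that a single threshold layer can both read and write. It also shows that $(mn)^{1/3+o(1)}$ neurons with second order connections are necessary and sufficient for the real-time simulation of Turing machines with $n$ states and $m\le n$ symbols. Finally, we prove that interpretability by clustering costs one level of the hierarchy: if the states must form separated clusters, the exponent at order $d$ becomes $1/(d-1)$.
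\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) that process language must keep track of a state as the symbols arrive. A basic measure of an architecture is the number of neurons it needs to do so for a deterministic finite automaton (DFA) with $n$ states and $m$ symbols. Minsky \cite{minsky} used $mn$ first order neurons. For two symbols, Alon, Dewdney and Ott \cite{ado} reduced this to $O(n^{3/4})$. Indyk \cite{indyk} and Horne and Hush \cite{hh} reached $O(\sqrt n)$, with several updates per symbol. Carried over to larger alphabets, such bounds acquire a factor $m$ \cite{svete}.

A second line of work lets the input multiply the state \cite{giles92,goudreau,wang}. Omlin and Giles \cite{og} showed that these second order, or tensor, networks (TRNNs) recognize any DFA with $n+1$ neurons, independently of $m$. The same encoding, with one neuron per state, underlies recent work on bilinear RNNs \cite{ebrahimi}, and linear size is known to be optimal for some affine recurrent models \cite{zubic}. Mali, Ororbia, Kifer and Giles \cite{mali} make this bound the basis of a formal hierarchy. They set it against about $2mn$ neurons for first order networks. They also give a real-time simulation of Turing machines by columns of $m+n+1$ neurons, and argue that TRNNs are both small and interpretable.

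These comparisons are between particular constructions, so they leave open how much a higher order really saves. To our knowledge, no bound $o(n)$ for second order networks over arbitrary alphabets was known. There is also a reason to doubt that one exists. Suppose that each state has one activation vector, and that every map onto two fixed states is the transition of some symbol. A neuron that tells those two states apart must then realize every dichotomy of the $n$ vectors by a halfspace, which requires $n-1$ dimensions. A smaller network must give a state many vectors, and treat them all alike in the very next step. We show how to do this with locally decodable codes.

This work makes the following contributions:
\begin{itemize}
\item \textbf{The hierarchy.} Let $N_d(n,m)$ be the number of neurons of order $d$ needed in the worst case to recognize a DFA in real time. We prove that, uniformly in $m\ge2$,
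\[
N_1(n,m)=\min\{\sqrt{mn},\,n\}\cdot n^{o(1)},\qquad
N_d(n,m)=n^{1/d+o(1)}\quad(d\ge2).
\]
Second order connections therefore save a factor $\sqrt{\min\{m,n\}}$, up to $n^{o(1)}$.
\item \textbf{Turing machines.} We prove that, with second order connections between neurons, the optimal total size of a real-time simulation is $(mn)^{1/3+o(1)}$ for $m\le n$.
\item \textbf{Interpretability.} We prove that, over alphabets of linear size, networks of order $d\ge2$ whose states form separated clusters need $n^{1/(d-1)+o(1)}$ neurons. The bound $n+1$ is thus nearly optimal among the second order networks with this property.
\end{itemize}

Section \ref{sec:notation} fixes the models. Section \ref{sec:upper} constructs the networks. Section \ref{sec:lower} proves the lower bounds and treats Turing machines. Section \ref{sec:extraction} concerns automata extraction.

\section{Background and Notation}
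\label{sec:notation}

A DFA has a set $Q$ of $n$ states, an alphabet $\Sigma$ of $m$ symbols, a transition function $\delta:Q\times\Sigma\to Q$, a start state $q_0$ and a set of accepting states. We write $[K]=\{1,\dots,K\}$. The order $d$ is fixed, $n$ is sufficiently large, and implied constants may depend on $d$ but not on $m$.

A network with $k$ neurons has an initial vector $z^0\in\R^k$ and an activation function $h$. It works in \emph{real time}: on reading a symbol $a$ it performs the single update
\begin{equation}\label{eq:update}
z_i^{t+1}=h\big(P_{a,i}(z^t)\big),\qquad i\in[k].
\end{equation}
It has \emph{order $1$} if $P_{a,i}(z)=\sum_jW_{ij}z_j+u_{a,i}$. It has \emph{order $d\ge2$} if the $P_{a,i}$ are arbitrary real polynomials of degree at most $d-1$. We write $z(w)$ for the vector reached on the word $w$. The word is accepted if a fixed affine function of $z(w)$, the readout, is positive. The networks of order $d\ge2$ that we construct have the usual tensor form
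\[
z_i^{t+1}=h\Big(\sum W_{ij_1\dots j_{d-1}a}\,z^t_{j_1}\cdots z^t_{j_{d-1}}\,x^t_a+b_i\Big),
\]
where $x^t$ is the one-hot input. For $d=2$ this is the TRNN of \cite{og,mali}.

We use the threshold function $\mathbf 1[x>0]$, the saturated-linear function $\sigma(x)=\min\{1,\max\{0,x\}\}$ and the sigmoid $h_H(x)=1/(1+e^{-Hx})$.

\begin{definition}
$N_d(n,m)$ is the least $k$ such that the language of every DFA with at most $n$ states and $m$ symbols is recognized by a network of order $d$ with $k$ threshold neurons.
\end{definition}

The lower bounds use the following consequence of Warren's theorem.

\begin{theorem}[\cite{warren,gj}]\label{thm:warren}
Any $N\ge1$ real polynomials of degree at most $D\ge1$ in $\nu$ variables take at most $(22DN)^\nu$ sign vectors in $\{-,0,+\}^N$.
\end{theorem}

\section{Tensor RNNs Need Only $n^{1/d+o(1)}$ Neurons}
\label{sec:upper}

We will represent a state by a small subset of a set of \emph{sites}, where each site is later built from a few neurons. A site can be programmed to fire on an arbitrary set of previous states, provided that the set is not too large. This is the principle of sparse associative memories \cite{willshaw} and of computation in superposition \cite{adler}. It breaks down when a symbol sends many states to the same state, since the sites of that state become overloaded. We therefore give every state many disjoint codewords and spread the load among them.

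Three of the ingredients are classical. Lemma \ref{lem:hash} is Siegel's method of hashing \cite{siegel}. Decoding a polynomial along lines goes back to \cite{bf} (see also \cite{kt}), and its use for load balancing is the idea of batch codes \cite{ikos}. Testing a congruence by differences of thresholds is standard in circuit complexity \cite{hajnal}. Our contribution is to combine them so that decoding, the transition and re-encoding all take place in one layer.

\begin{lemma}\label{lem:hash}
Let $S$ be a nonempty finite set and $b=\lceil\log_2n\rceil+1$. There are maps $\eta_1,\dots,\eta_b:Q\to S$ with the following property. If $M$ is squarefree and $g_1,\dots,g_b:S\to\Z_M$ are independent uniformly random functions, then the values
\[
\psi(q)=\sum_{i=1}^bg_i(\eta_i(q))
\]
are uniform and independent on every set of at most $|S|/16$ states.
\end{lemma}

\begin{proof}
Choose the $\eta_i$ at random, and fix $T\subseteq Q$ of size $u$ with $2\le u\le|S|/16$. Suppose that $\eta_i$ takes no value exactly once on $T$. Then, when $T$ is listed in order, at least $u/2$ of its elements repeat an earlier value. This has probability at most $2^u16^{-u/2}=2^{-u}$. The probability that it happens for some $T$ and all $i$ is at most $\sum_{u\ge2}n^u2^{-ub}\le1/2$. We can therefore fix the $\eta_i$ so that, on every nonempty $T$ of size at most $|S|/16$, some $\eta_i$ takes some value exactly once.

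For prime $M$, regard each $\psi(q)$ as a linear form in the entries of the $g_i$. A linear dependence among these forms cannot have such a $T$ as its support, because some entry occurs in exactly one of them. Linearly independent forms take independent uniform values. The squarefree case follows from the Chinese remainder theorem.
\end{proof}

From now on we identify a set of sites with its indicator vector, and put $L=3\lceil\log_2n\rceil$. Besides a state, a codeword will carry an \emph{output word} of $L$ bits.

\begin{lemma}\label{lem:code}
Fix $e\ge1$. There is an integer $\Lambda=\exp\big(O(\sqrt{\log n\log\log n})\big)$ such that the following holds for every integer $K$ with $32\le K\le n^2$. There are a set $V$ of at most $\Lambda K$ sites, a modulus $M$ with $n^2<M\le n^3$, and codewords
\[
C(q,j,o)\subseteq V\qquad(q\in Q,\ j\in[K],\ o\in\{0,1\}^L)
\]
of size at most $\Lambda$, with these properties.
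\begin{enumerate}
\item[(a)] For fixed $q$ and $o$, the $K$ codewords $C(q,j,o)$ are pairwise disjoint.
\item[(b)] Each bit of $o$ is the sum of a fixed set of coordinates of $C(q,j,o)$.
\item[(c)] Let $T\subseteq Q$ with $|T|\le K^e/32$, and let $\varphi:T\to\{0,\dots,n-1\}$. There is a homogeneous multilinear polynomial $P$ of degree $e$, with coefficients in $\{0,\dots,M-1\}$, such that for all $j$ and $o$
\[
P(C(q,j,o))\bmod M=\varphi(q)\ \text{ if }q\in T,\qquad
P(C(q,j,o))\bmod M\ge n\ \text{ if }q\notin T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.} Put
\[
r=\Big\lceil\sqrt{\ln n/\ln\ln n}\,\Big\rceil,\qquad s=\lceil K^{1/r}\rceil,\qquad B=s\lceil6\ln n\rceil .
\]
Since $s\le2K^{1/r}\le2n^{2/r}$, both $B$ and $(2B)^r/K$ are at most $\exp(O(\sqrt{\log n\log\log n}))$, uniformly in $K$. By the prime number theorem, the primes in $(B,2B]$ have product at least $\exp(B/2)\ge n^3$. Let $\mathcal P$ be a minimal set of them whose product $M$ exceeds $n^2$. Then $M\le2Bn^2\le n^3$ and $|\mathcal P|\le3\log_2n$.

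Every $p\in\mathcal P$ satisfies $s\le p$ and $r(s-1)\le p-2$. In particular, the grid $G=\{0,\dots,s-1\}^r$ embeds in $\F_p^r$. Fix distinct points $y_1,\dots,y_K\in G$. Apply Lemma \ref{lem:hash} with $S=\{y_1,\dots,y_K\}^e$, and write $\eta_i=(\eta_{i,1},\dots,\eta_{i,e})$.

\emph{Codewords.} There is one site $(p,i,l,\tau,u)$ for each $p\in\mathcal P$, $i\in[b]$, $l\in[e]$, $\tau\in\F_p\setminus\{0\}$ and $u\in\F_p^r$. There is also one site $(j,c)$ for each $j\in[K]$ and $c\in[L]$. Define
\[
C(q,j,o)=\big\{\big(p,i,l,\tau,\ \eta_{i,l}(q)+\tau y_j\big):p,i,l,\tau\big\}\ \cup\ \{(j,c):o_c=1\}.
\]
Thus each hash value of $q$ is written as the line through it in direction $y_j$, without its point $\tau=0$. A codeword has at most $w=2B|\mathcal P|be+L$ sites, and $|V|\le w(2B)^r$. This gives the size bounds, with $\Lambda$ independent of $K$. Property (a) holds because $\tau y_j\ne\tau y_{j'}$ in $\F_p^r$ when $j\ne j'$. For (b), sum the sites $(j,c)$ over $j$.

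\emph{Tables.} Take random $g_i$ as in Lemma \ref{lem:hash} and condition on $\psi=\varphi$ on $T$. Since $|T|+1\le K^e/16$, this event has positive probability, and each $\psi(q)$ with $q\notin T$ remains uniform. The probability that one of these values lies in $\{0,\dots,n-1\}$ is at most $n^2/M<1$. Fix tables for which none does. It remains to compute $\psi(q)$ from an arbitrary codeword of $q$.

\emph{The polynomial.} By interpolation on $G^e$, extend $g_i\bmod p$ to a polynomial $g_{i,p}$ on $(\F_p^r)^e$ of degree at most $s-1$ in each scalar variable. Its total degree in each of the $e$ vector arguments is at most $p-2$. A univariate polynomial of degree at most $p-2$ sums to zero over $\F_p$. Using this once in each argument gives
\begin{equation}\label{eq:line}
g_{i,p}(x_1,\dots,x_e)=(-1)^e\sum_{\tau_1,\dots,\tau_e\ne0}g_{i,p}(x_1+\tau_1y,\dots,x_e+\tau_ey)
\end{equation}
for all $x_1,\dots,x_e,y\in\F_p^r$. Let $\epsilon_p\in\Z_M$ be $1$ modulo $p$ and $0$ modulo $M/p$. In variables $(Y_v)_{v\in V}$, define
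\[
P(Y)=(-1)^e\sum_{p,\,i}\ \sum_{\tau_1,\dots,\tau_e\ne0}\ \sum_{u_1,\dots,u_e\in\F_p^r}
\epsilon_p\,g_{i,p}(u_1,\dots,u_e)\prod_{l=1}^eY_{(p,i,l,\tau_l,u_l)},
\]
with each coefficient reduced to $\{0,\dots,M-1\}$. At $Y=C(q,j,o)$, the surviving terms are those with $u_l=\eta_{i,l}(q)+\tau_ly_j$ for all $l$. By \eqref{eq:line}, $P(Y)\equiv\psi(q)$ modulo every $p\in\mathcal P$, and hence modulo $M$.
\end{proof}

The use of several primes matters. Lines are short only in small fields, while a site needs a large modulus to avoid firing by accident. The Chinese remainder theorem merges the small fields into one congruence with few terms. Next, we insert a transition table.

\begin{lemma}\label{lem:layer}
Let $1\le m\le n$ and $A=\{0,\dots,m-1\}$, and take the code of Lemma \ref{lem:code} with
\[
K=\big\lceil65\Lambda\big(m+(mn)^{1/(e+1)}\big)\big\rceil .
\]
For all maps $\delta:Q\times A\to Q$ and $\omega:Q\times A\to\{0,1\}^L$ there are polynomials $P_v$, $v\in V$, of the form in (c), with the following property. If $Y$ is any codeword of $q$ and $a\in A$, then
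\begin{equation}\label{eq:site}
Y'_v=\sum_{0\le i<\Lambda^e}\mathbf 1\big[P_v(Y)-a=iM\big]
\end{equation}
defines a codeword $Y'$ of $\delta(q,a)$ with output word $\omega(q,a)$.
\end{lemma}

\begin{proof}
We have $32\le K\le n^2$. Put $t=\lfloor K^e/32\rfloor\ge K^e/64$. Go through the pairs $(q,a)$ in any order, and assign to each a codeword
\[
C_{q,a}=C\big(\delta(q,a),\,j,\,\omega(q,a)\big).
\]
Choose $j$ to avoid every site that has already been used $t$ times, and every site used by an earlier pair with the same $q$. The number of sites to avoid is at most
\[
mn\Lambda/t+m\Lambda\ \le\ 64\Lambda(mn)^{1/(e+1)}+m\Lambda\ <\ K.
\]
By (a), each of them excludes at most one $j$, so a choice exists.

For a site $v$, let $T_v$ be the set of states $q$ such that $v\in C_{q,a}$ for some $a$. By construction $|T_v|\le t$, and this $a$ is unique; call it $\varphi_v(q)$. Let $P_v$ be given by (c) for $T_v$ and $\varphi_v$. For every codeword $Y$ of $q$,
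\[
v\in C_{q,a}\iff P_v(Y)\equiv a\pmod M .
\]
At most $\Lambda^e$ monomials of $P_v$ are nonzero at $Y$, so $-M<P_v(Y)-a<M\Lambda^e$. Hence \eqref{eq:site} tests exactly this congruence, and $Y'=C_{q,a}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Given a DFA with $n$ states and $m$ symbols, there is a network of order $d$ with $k$ threshold neurons that recognizes its language in real time, where
\[
k\le\exp\big(O(\sqrt{\log n\log\log n})\big)\cdot
\begin{cases}n^{1/d}&\text{if }d\ge2,\\ \min\{\sqrt{mn},\,n\}&\text{if }d=1.\end{cases}
\]
Its weights are integers of absolute value at most $n^4$. All pre-activations and readout values are odd integers, and the binary name of the current state is a linear function of the activations.
\end{theorem}

\begin{proof}
Let the output word of a transition consist of the binary name and the acceptance bit of the new state, padded with zeros.

We first turn \eqref{eq:site} into one network update. For each site $v$ and each $0\le i<\Lambda^e$, take two neurons $z^+_{v,i}$ and $z^-_{v,i}$. Define the linear forms
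\[
Y_v(z)=\sum_i\big(z^+_{v,i}-z^-_{v,i}\big),
\]
and update by
\begin{equation}\label{eq:neuron}
z^\pm_{v,i}\ \leftarrow\ \mathbf 1\big[\,2\big(P_v(Y(z))-a-iM\big)\pm1>0\,\big].
\end{equation}
The difference of the two new values is $\mathbf 1[P_v(Y)-a=iM]$, so $Y(z)$ evolves by \eqref{eq:site}. Forming $Y$ takes no time step, because $P_v(Y(z))$ is itself a homogeneous polynomial of degree $e$ in $z$. Its coefficients are those of $P_v$ up to sign, which gives the bound on the weights.

Initially, set $z^+_{v,0}=1$ on the sites of one codeword of $q_0$ that carries its name and acceptance bit, and set all other neurons to zero. By induction, $Y(z(w))$ is a codeword of the state reached on $w$. By (b), its name and acceptance bit are linear in $z(w)$. The readout is twice the acceptance bit minus one. The number of neurons is at most
\begin{equation}\label{eq:size}
2\Lambda^{e+1}K=O\Big(\Lambda^{e+2}\big(m+(mn)^{1/(e+1)}\big)\Big).
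\end{equation}

\emph{Order $d\ge2$.} Take $e=d-1$. Apply Lemma \ref{lem:layer} separately to the transition map of each symbol, each time with the one-element set $A=\{0\}$. The code is the same for all symbols. Each symbol gets its own polynomials $P_v$, as \eqref{eq:update} permits. The size is given by \eqref{eq:size} with $m=1$.

\emph{Order $1$ with $m\le n$.} Take $e=1$ and apply Lemma \ref{lem:layer} once, with $A=\Sigma$. The forms $P_v$ are linear and common to all symbols. The symbol enters \eqref{eq:neuron} only through the additive term $-2a$. Since $m\le\sqrt{mn}$, the bound follows from \eqref{eq:size}.

\emph{Order $1$ with $m>n$.} This case is elementary. Take a neuron $z_{q,c}$ for each $q\in Q$ and $c\in[L]$, and let $\sum_qz_{q,c}$ be bit $c$ of the current output word. The Hamming distance $D_q$ between the current name and the name of $q$ is affine in $z$. Give $z_{q,c}$ the pre-activation $2(\omega(q,a)_c-D_q)-1$. Only the neurons of the current state can fire, and they write the next output word.
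\end{proof}

For $d\ge2$ the code depends only on $n$ and $d$. A new symbol with any transition rule can therefore be inserted by adding one slice to the weight tensor, just as in the construction with $n+1$ neurons. The stability argument of \cite{og} also carries over.

\begin{corollary}\label{cor:sigmoid}
The networks of Theorem \ref{thm:upper} recognize the same languages with the activation $\sigma$, and with the sigmoid $h_H$ for some $H=O(\log n)$. The latter remains true, on words of every length, if the activations are rounded to $O(\log n)$ bits.
\end{corollary}

\begin{proof}
On odd integers, $\sigma$ agrees with the threshold function. For the sigmoid, put $\varepsilon=1/(2dn^4(k+1)^d)$ and $H=2\ln(2/\varepsilon)$. If $z\in[0,1]^k$ is within $\varepsilon$ of the ideal vector in every coordinate, then each pre-activation and the readout are within $1/2$ of their ideal odd values. Each new activation is then within $\exp(-H/2)=\varepsilon/2$ of its ideal value. This leaves $\varepsilon/2$ for rounding, and induction completes the proof.
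\end{proof}

\section{Tensor RNNs with Unbounded Precision}
\label{sec:lower}

With unbounded precision, a fixed number of neurons is Turing complete \cite{ss}. We now show that this does not improve the exponents of Theorem \ref{thm:upper}.

Call $h$ \emph{tame} if the real line splits into $n^{O(1)}$ intervals, possibly single points, on each of which $h$ is a polynomial of bounded degree. Thresholds, $\sigma$, the ReLU and sigmoids rounded to $O(\log n)$ bits are tame. The next lemma is the layerwise counting argument of Bartlett, Maiorov and Meir \cite{bmm}.

\begin{lemma}\label{lem:count}
Consider a family of networks with $k\le n$ neurons and a tame activation, described by $\nu$ real parameters that include the initial vector and the readout. Suppose that the pre-activations are polynomials of bounded degree in the parameters and activations. Let $X$ be a set of at most $n^2$ words of length $O(\log n)$. If the family realizes every labelling of $X$, then $|X|=O(\nu\log^2n)$.
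\end{lemma}

\begin{proof}
We refine a partition of $\R^\nu$ in stages. After stage $t$, on each cell, the activations after the first $t$ symbols of each word of $X$ will be fixed polynomials in the parameters, of degree $2^{O(t)}=n^{O(1)}$. For the next stage, split each cell according to the signs of all differences between a pre-activation and a breakpoint of $h$. There are $n^{O(1)}$ of these polynomials, so Theorem \ref{thm:warren} gives $n^{O(\nu)}$ parts per cell. A last stage fixes the signs of the readouts. The labelling of $X$ is constant on each final cell, and hence $2^{|X|}\le n^{O(\nu\log n)}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a tame activation and let $m\ge2$. There is a DFA with at most $n$ states and $m$ symbols for which every network of order $d$, with real weights and exact arithmetic, needs
\[
\Omega\big((n/\log^2n)^{1/d}\big)\ \text{ neurons if }d\ge2,\qquad
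\Omega\big(\min\{\sqrt{mn},n\}/\log^2n\big)\ \text{ neurons if }d=1.
\]
\end{theorem}

\begin{proof}
Let $\Sigma'$ consist of $\mu=\min\{m,n\}$ symbols, among them $0$ and $1$. Put $\ell=\lfloor\log_2n\rfloor-2$ and $X=\{0,1\}^\ell\Sigma'$, so that $\mu n/8\le|X|\le n^2$. Every subset of $X$ is the language of a DFA made of a binary tree of depth $\ell$, an accepting state and a dead state. This DFA has at most $n$ states.

Suppose that $k\le n$ neurons suffice for all of these DFAs. Only the weights used by $\Sigma'$ affect $X$. Thus $\nu=O(\mu k^d)$ for $d\ge2$, and $\nu=O(k^2+\mu k)$ for $d=1$. Lemma \ref{lem:count} gives $\nu=\Omega(\mu n/\log^2n)$, and both bounds follow.
\end{proof}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} determine the hierarchy.

\begin{corollary}\label{cor:hierarchy}
Uniformly in $m\ge2$, we have $N_1(n,m)=\min\{\sqrt{mn},n\}\,n^{o(1)}$, and $N_d(n,m)=n^{1/d+o(1)}$ for every $d\ge2$. The same holds for saturated-linear networks with real weights and unbounded precision.
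\end{corollary}

One update of an LSTM or a GRU consists of a bounded number of the stages in Lemma \ref{lem:count}, with $O(k^2+mk)$ parameters in all. With tame nonlinearities, these models therefore obey the first order lower bound. For $m\ge n$ they need almost quadratically more neurons than a TRNN. This is a precise form of the advantage asserted in \cite{mali}.

We now turn to Turing machines, for which \cite{mali} uses products of pairs of neurons. A \emph{quadratic network} updates by $z_i^{t+1}=\sigma(P_i(z^t,x^t))$, where $x^t$ is an input bit and $P_i$ has degree at most two. Our machines have one work tape, initially blank. In each step a machine reads an input bit and the scanned symbol, changes state, writes, and moves left or right. A word is accepted if it leads to an accepting state.

\begin{theorem}\label{thm:tm}
Let $2\le m\le n$. Every such machine with $n$ states and $m$ tape symbols is simulated, one update per step, by a quadratic network with rational weights and $(mn)^{1/3+o(1)}$ neurons. For some of these machines, every quadratic network that accepts the same words has $\Omega((mn/\log^2n)^{1/3})$ neurons.
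\end{theorem}

\begin{proof}
\emph{Control.} Write a tape symbol as a pair $(\alpha,\beta)$ with $\alpha\in[m_1]$ and $0\le\beta<m_2$. If $m\le\sqrt n$, take $m_1=1$, $m_2=m$ and $e=2$. Otherwise take $m_1=\lceil(mn)^{1/3}\rceil$, $m_2=\lceil m/m_1\rceil$ and $e=1$.

For each $\alpha$, apply Lemma \ref{lem:layer} with the $2m_2$ letters $a=2\beta+x$, where $x$ is the input bit. The output word holds, in binary, the new state, its acceptance bit, the written pair and the move $R$, with $R=1$ meaning right. We obtain polynomials $P_{\alpha,v}$ for one common code. In both cases \eqref{eq:size} is $(mn)^{1/3+o(1)}$. In \eqref{eq:neuron}, replace $P_v$ by
\[
\sum_{\alpha'\in[m_1]}\mathbf 1[\alpha=\alpha']\,P_{\alpha',v}.
\]
This has degree two, provided that the indicators are linear in the neurons when $m_1>1$.

\emph{Tape.} Store a symbol as the one-hot vector of $\alpha$ followed by the bits of $\beta$. This gives $m_1+O(\log n)$ binary tracks. Before each step, the output word describes the previous step, and the network holds the tape on both sides of the \emph{previous} head position. For each track it holds the two neighbouring bits $b_{\rm L},b_{\rm R}$ and two numbers $A_{\rm L},A_{\rm R}$. Each number encodes the further bits $c_1c_2\dots$ on its side as $\sum_i2c_i3^{-i}$. All four quantities are linear forms in the neurons. If $R=1$, they are updated simultaneously by
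\begin{align*}
b_{\rm L}&\leftarrow\sigma(1-D), & A_{\rm L}&\leftarrow\sigma\big((2b_{\rm L}+A_{\rm L})/3\big),\\
b_{\rm R}&\leftarrow\sigma(3A_{\rm R}-1), & A_{\rm R}&\leftarrow3\sigma(A_{\rm R})-2\sigma(3A_{\rm R}-1).
\end{align*}
Here the written bit on this track is a conjunction of literals of the output word, and the affine function $D$ counts the false literals. Each $\sigma$ is one neuron. Subtracting $3(1-R)$ from its argument makes it zero when $R=0$. Add the mirror-image neurons, switched off when $R=1$, and sum the two contributions. This uses $O(1)$ neurons per track.

The scanned symbol is given by the bits $b_{\rm R}$ if $R=1$, and by the bits $b_{\rm L}$ otherwise. Use one copy of the control neurons for each case. Switch off the wrong copy by subtracting a large multiple of $R$ or $1-R$, and let $Y$ be the sum over both copies. Initialize as if the machine had just written a blank and moved right. By induction, the network follows the machine step by step.

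\emph{Lower bound.} Let the head alternate between two cells. Using $O(\log n)$ states, a machine can collect $\lfloor\log_2m\rfloor$ input bits in the first cell, ignoring every second input bit. Using at most $n/2$ further states, it can then collect $\log_2n-O(1)$ bits in its state, ending on the first cell. Its next transition can accept or reject according to an arbitrary function of all the collected bits. So these machines realize every labelling of a set of $\Theta(mn)$ words, at most $n^2$ in number, of length $O(\log n)$. Apply Lemma \ref{lem:count} with $\nu=O(k^3)$.
\end{proof}

\section{Automata Extraction}
\label{sec:extraction}

Automata are commonly extracted from a network by grouping nearby activation vectors \cite{ogextract,mali}. This presumes that equivalent words lead to closer vectors than inequivalent words do. We show that even a weak form of this assumption changes the optimal exponent.

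\begin{definition}
Let $0<\gamma\le1$. A network that recognizes a regular language is \emph{$\gamma$-clustered} if
\[
\|z(u)-z(u')\|^2\le(1-\gamma)\,\|z(v)-z(v')\|^2
\]
whenever $u,u'$ lead to the same state of the minimal DFA and $v,v'$ lead to different states.
\end{definition}

\begin{theorem}\label{thm:cluster}
Let $d\ge2$. Every DFA with $n$ states is recognized by a $1$-clustered threshold network of order $d$ with $(d-1)\lceil n^{1/(d-1)}\rceil+1$ neurons. Conversely, there is a DFA with at most $n$ states and $2n$ symbols for which every $\gamma$-clustered network of order $d$, with real weights and any nondecreasing activation, has
\[
k=\Omega\Big(\big(\gamma n/\log^2n\big)^{1/(d-1)}\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, write the states of the minimal DFA with $d-1$ digits. Encode each digit in one-hot form, and add one neuron for acceptance. The indicator of a state is a monomial of degree $d-1$, so each neuron can compute any Boolean function of the state and the symbol.

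\emph{The automaton.} For the lower bound we may assume that $n$ is even. Let $Q=[n]$, with $1$ the only accepting state. There are $n$ reset symbols $\rho_q$, where $\rho_q$ sends every state to $q$. Each of $n$ further symbols $a$ has a sign vector $\chi_a\in\{\pm1\}^n$. It sends $q$ to state $1$ if $\chi_a(q)=1$, and to state $2$ otherwise. Choose the signs $\chi_a(2i)=-\chi_a(2i-1)$ at random, independently for all $a$ and $i$.

Write $\chi_a(T)=\sum_{q\in T}\chi_a(q)$ and $\kappa^2=C(k+1)^{d-1}\ln n$, where $C$ is a large constant. Given $x_1,\dots,x_n\in\R^k$, a \emph{cut} is a set $\{q:P(x_q)>0\}$ with $\deg P\le d-1$. We claim that the signs can be fixed so that, for every $k$ and all $x_1,\dots,x_n$, some symbol $a$ satisfies
\begin{equation}\label{eq:disc}
|\chi_a(T)|\le\kappa\sqrt{|T|}\quad\text{for every cut }T.
\end{equation}
Otherwise there is a tuple $(T_a)_a$ of cuts, each violating this inequality for its symbol. Such a tuple is determined by the signs of $n^2$ polynomials of degree at most $d$ in the points and the coefficients. These are at most $2n(k+1)^{d-1}$ variables. By Theorem \ref{thm:warren}, at most $(22dn^2)^{2n(k+1)^{d-1}}$ tuples occur. By Hoeffding's inequality, a fixed tuple violates all $n$ inequalities with probability at most $(2\exp(-\kappa^2/2))^n$. For large $C$, the sum over all tuples and all $k$ is less than $1$. This proves the claim.

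\emph{No neuron correlates well with the state.} Given a network, put $x_q=z(\rho_q)$, choose $a$ as in \eqref{eq:disc}, and write $\chi=\chi_a$. Let $y_q$ be $z(\rho_qa)$ minus the mean of these $n$ vectors. Let $u\in\R^n$ list one coordinate of the $y_q$. Since the activation is nondecreasing, all sets $\{q:u_q>\tau\}$ and $\{q:u_q<\tau\}$ are cuts. Let $u^+_{(1)}\ge\dots\ge u^+_{(n)}$ be the sorted entries of the positive part of $u$. Then
\[
|\langle\chi,u^+\rangle|\le\kappa\int_0^\infty\sqrt{|\{q:u_q>\tau\}|}\,d\tau
=\kappa\sum_{i=1}^nu^+_{(i)}\big(\sqrt i-\sqrt{i-1}\big)
\le\kappa\sqrt{1+\ln n}\,\|u^+\|.
\]
The same holds for the negative part. Combining the two and summing over the coordinates gives
\begin{equation}\label{eq:small}
\Big\|\sum_q\chi(q)y_q\Big\|^2\le2\kappa^2(1+\ln n)\sum_q\|y_q\|^2 .
\end{equation}

\emph{Clusters force correlation.} Let $S_=$ and $S_{\ne}$ be the sums of $\|y_q-y_{q'}\|^2$ over the ordered pairs with equal and with opposite signs. Each sum has $n^2/2$ terms. Equal signs lead to the same state, while opposite signs lead to one accepting and one rejecting state. Hence $S_{\ne}>0$ and $S_=\le(1-\gamma)S_{\ne}$. Using $\sum_q\chi(q)=0$ and $\sum_qy_q=0$, we obtain
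\[
2\Big\|\sum_q\chi(q)y_q\Big\|^2=S_{\ne}-S_=\ \ge\ \frac\gamma2\,(S_{\ne}+S_=)=\gamma n\sum_q\|y_q\|^2>0 .
\]
Comparison with \eqref{eq:small} gives $\gamma n\le4\kappa^2(1+\ln n)$, which is the stated bound.
\end{proof}

For the DFA of this theorem, a second order network with $n^{1/2+o(1)}$ neurons can have a gap $\gamma$ of at most $n^{-1/2+o(1)}$. Its automaton need not be hidden, however. In the networks of Theorem \ref{thm:upper}, a linear projection to $\lceil\log_2n\rceil$ coordinates returns the state exactly. The absence of clusters is therefore compatible with a perfectly stable and linearly readable automaton.

\section{Conclusion}

We have determined, up to a factor $n^{o(1)}$, how many neurons a recurrent network of each order needs to simulate a finite automaton in real time. Second order networks need $n^{1/2+o(1)}$ over every alphabet with at least two symbols. Over large alphabets, the orders $1,2,3,\dots$ form a strict hierarchy with exponents $1,\frac12,\frac13,\dots$, and unbounded precision does not change it. The same code gives the optimal exponent for the real-time simulation of Turing machines. Small size and extraction by clustering turn out to compete: in the worst case, a network can use one additional order for either purpose, but not for both.

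\appendix
\section{Limitations}

The bounds are asymptotic and worst-case, and they say nothing about training. The overhead in Theorem \ref{thm:upper} is large, so one neuron per state remains better for automata of practical size. For $e=1$, Lemma \ref{lem:code} describes a locally decodable code. Reducing the overhead to a polylogarithm by this method would require such codes with nearly linear length and polylogarithmic locality.

Our weights have $O(\log n)$ bits, and we do not know whether constant weights achieve the same exponents. Theorem \ref{thm:lower} covers the rounded sigmoid but not the exact one, whereas Theorem \ref{thm:cluster} covers both. Finally, our hierarchy concerns size. We leave open whether quadratic networks recognize in real time a language that no first order saturated-linear network of any size recognizes.

\end{document}
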